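\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\title{Kernels that Polarize All Memoryless Sources Polarize All Stationary Ergodic Processes, in Almost Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive polar transforms are studied for processes with memory, over finite alphabets and with arbitrary side information. It is shown that almost every sequence of coordinate permutations has the following property: any kernel that polarizes all memoryless sources also polarizes, after these permutations, every stationary ergodic process. In particular, for an invertible binary matrix $G$, the transforms $G^{\otimes n}$ with these column orders polarize all stationary ergodic processes if and only if no column permutation of $G$ is upper triangular. For polarizing matrices and a uniformly random order, successive cancellation attains the conditional entropy rate with vanishing block error probability. No speed of convergence and no efficient decoder are claimed.
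\end{abstract}

\section{Introduction}

Ar\i kan's polar codes \cite{Ari} rest on the fact that the Kronecker powers of
\[
G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix}
\]
turn independent uses of a binary-input channel into bit channels that are mostly either almost perfect or almost useless. Korada and \c Sa\c so\u glu \cite{KS} found all invertible binary matrices with this effect on symmetric memoryless channels: they are the ones that no column permutation makes upper triangular. Mori and Tanaka \cite{MT} gave the corresponding criterion over finite fields, and \c Sa\c so\u glu \cite{Sas} constructed polarizing kernels over arbitrary finite alphabets. The speed of memoryless polarization has also been studied in depth \cite{KSU,BGNRS,GRY}.

The results we know for processes with memory assume either mixing or a finite state space. \c Sa\c so\u glu and Tal \cite{ST} showed that $G_2^{\otimes n}$, with its columns in bit-reversed order, polarizes $\psi$-mixing processes with $\psi_0<\infty$. They also exhibited a stationary ergodic process that it fails to polarize. Shuval and Tal treated finite-state processes \cite{ShT1,ShT2}, including periodic ones with a fixed initial state \cite{ShT3}. Guruswami, Nakkiran and Sudan \cite{GNS} compressed hidden Markov sources with interleaved copies of $G^{\otimes n}$, for any polarizing matrix over a prime field. Random permutations between the stages of the transform were used in \cite{OSEWB} for independent, non-identically distributed symbols.

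This note removes the assumptions on the memory. The order of the columns of $G^{\otimes n}$ plays no role for memoryless channels, so we are free to choose it. We show that, for almost every choice, the theorem of \cite{KS} holds with ``symmetric memoryless'' replaced by ``stationary ergodic''. One choice serves all processes at once. The proof uses no algebraic structure, and applies to every kernel, linear or not, that polarizes all memoryless sources (Theorem~\ref{thm:main}). We also obtain a coding theorem for all stationary ergodic processes (Theorem~\ref{thm:coding}). It needs a distance condition that all polarizing matrices satisfy, and its error probability is averaged over the order.

The permutation is not used to discard the memory. All entropies are computed under the true law, and the fraction of high-entropy symbols tends to the entropy rate. On the other hand, several of the works above give error exponents or efficient decoders for their classes of processes, and we give neither.

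\section{Preliminaries}

Let $\cX$ be an alphabet of size $q\ge2$, and take logarithms to base $q$. A \emph{process} is a stationary sequence $(X_t,Y_t)_{t\in\mathbb Z}$ with $X_t\in\cX$ and $Y_t$ in any measurable space. It is \emph{memoryless} if the pairs are i.i.d. Fix $\ell\ge2$, put $N=\ell^n$, and abbreviate $X=X_1^N$ and $Y=Y_1^N$. By subadditivity, the conditional entropy rate satisfies
\[
\bar H=\lim_{L}\frac1L H(X_1^L\mid Y_1^L)=\inf_L\frac1L H(X_1^L\mid Y_1^L).
\]
For finite-valued $A$, let $\imath(A\mid C)$ be $-\log\Pr[A=a\mid C]$ evaluated at $a=A$. Its mean is $H(A\mid C)$. We write $[m]=\{1,\dots,m\}$.

A \emph{kernel} is a bijection $g:\cX^\ell\to\cX^\ell$. Vectors will be written into arrays column by column. Write $v\in\cX^N$ as an array of width $\ell$, apply $g$ to each row, and call the resulting columns $v^1,\dots,v^\ell$. Repeating this on each column defines vectors $v^b$ of length $\ell^{n-j}$ for $b\in[\ell]^j$. Words of length $j$ are ordered lexicographically and identified with $[\ell^j]$. The \emph{polar transform} is the bijection $g_n(v)=(v^b)_{b\in[\ell]^n}$. An invertible matrix $G$ defines the kernel $g(x)=xG^{-1}$, and then $u=g_n(v)$ means $v=uG^{\otimes n}$. The following is immediate from the recursion.

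\begin{observation}\label{obs:rows}
If $v$ is written as an array of width $\ell^j$ and $g_j$ is applied to each row, the resulting columns are the vectors $v^b$, $b\in[\ell]^j$. The symbols of $g_n(v)$ with prefix $b$ form $g_{n-j}(v^b)$.
\end{observation}

An \emph{order} is a permutation $\pi$ of $[N]$. Put
\[
X^\pi=(X_{\pi(1)},\dots,X_{\pi(N)}),\qquad U=g_n(X^\pi),\qquad
H^{(i)}_\pi=H(U_i\mid U_1^{i-1},Y).
\]
If $X$ is the uniform input of a channel with output $Y$, then $1-H^{(i)}_\pi$ is the mutual information of the $i$th synthesized channel.

Let $\Pi$ be a uniformly random order, independent of the process. For $b\in[\ell]^j$ define
\[
V^b=(X^\Pi)^b,\qquad \cP_b=\big(Y,\Pi,(V^{b'})_{b'<b}\big),\qquad
H_b=\ell^{j-n}H(V^b\mid\cP_b).
\]
The dependence on $n$ is suppressed. By the chain rule, $H_b$ is the average of $H_{bc}$ over $c\in[\ell]^m$ whenever $j+m\le n$.

\begin{observation}\label{obs:exch}
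Fix $b$. We may write $V^b=V\circ\sigma$, where $\sigma$ is a uniform permutation independent of a pair $(V,\cP)$, and conditioning on $\cP_b$ gives $X$ the same law as conditioning on $(\cP,\sigma)$. Hence entropies of functions of $V^b$, conditional on $\cP_b$, are unchanged when the entries of $V^b$ are relabelled by a fixed permutation.
\end{observation}

\begin{proof}
Draw a uniform order, and let $V$ and $\cP$ be its versions of $V^b$ and $\cP_b$. Obtain $\Pi$ from it by permuting the rows of the array of width $\ell^j$ by an independent uniform $\sigma$. This permutes every vector at depth $j$ by $\sigma$. So $(\cP,\sigma)$ and $(\cP_b,\sigma)$ determine each other, and $\sigma$ is independent of $(X,Y,\Pi)$.
\end{proof}

A probability measure $\nu$ on the simplex of distributions on $\cX$ defines a memoryless process: draw $Y_t$ from $\nu$, and then $X_t$ from $Y_t$. For $c\in[\ell]^m$, let $e_c(\nu)$ be the value of $H^{(c)}_\pi$ for this process at length $\ell^m$. It does not depend on $\pi$, and it is the average of $e_{ci}(\nu)$ over $i\in[\ell]$.

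\section{Polarization}

Say that a kernel \emph{polarizes} a process in the orders $(\pi_n)$ if, for every $\delta>0$,
\[
\lim_{n\to\infty}\frac{\#\{i\in[N]:H^{(i)}_{\pi_n}\in(\delta,1-\delta)\}}{N}=0 .
\]
Since $\sum_iH^{(i)}_{\pi_n}=H(X\mid Y)$, the fraction of entropies near $1$ then tends to $\bar H$. Call a kernel \emph{polarizing} if it polarizes every memoryless process. The orders are irrelevant to this definition. ``Almost every sequence of orders'' refers to independent uniform choices of $\pi_1,\pi_2,\dots$.

\begin{theorem}\label{thm:main}
Fix $\ell\ge2$. For almost every sequence of orders $(\pi_n)$, the following holds for every finite alphabet $\cX$ and every kernel $g$ on $\cX^\ell$.
\begin{itemize}
\item[i.] If $g$ is polarizing, then it polarizes every stationary ergodic process in the orders $(\pi_n)$.
\item[ii.] If $g$ is not polarizing, then there is a stationary ergodic process that it polarizes in no sequence of orders.
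\end{itemize}
\end{theorem}

Part ii holds by definition, because memoryless processes are ergodic. Part i follows from Lemmas~\ref{lem:conc} and~\ref{lem:converge} below. Note that the exceptional set of orders does not depend on the process.

\begin{corollary}\label{cor:matrix}
Let $(\pi_n)$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[i.] An invertible binary $\ell\times\ell$ matrix polarizes all stationary ergodic processes in these orders if and only if none of its column permutations is upper triangular.
\item[ii.] A lower triangular $\ell\times\ell$ matrix $G\ne I$ over $\mathbb F_q$ with unit diagonal does so if and only if its entries generate the field $\mathbb F_q$.
\end{itemize}
\end{corollary}

\begin{proof}
The first condition is necessary and sufficient for the polarization of all symmetric binary-input discrete memoryless channels, by \cite[Theorem~1 and Lemma~1]{KS} and, for $\ell=2$, by \cite{Ari}. The second is necessary and sufficient for the polarization of all discrete memoryless $q$-ary sources with side information \cite{MT}. Two standard reductions lead to our definition.

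First, let $(X_t,Y_t)$ be binary and memoryless with finite-valued $Y_t$, and let $X'_t$ be independent uniform bits. The channel $X'_t\mapsto(X'_t+X_t,Y_t)$ is symmetric, and by linearity it has the same entropies $H^{(i)}_\pi$. Second, for general $Y_t$, quantizing the posterior gives a finite-valued function of $Y_t$ that raises $H(X_t\mid Y_t)$ by at most $\epsilon$. This lowers no $H^{(i)}_\pi$ and raises their average by at most $\epsilon$. Finite-valued side information therefore suffices.
\end{proof}

\begin{remark}
``Almost every'' cannot be replaced by ``every'': the bit-reversed orders fail for $G_2$, by \cite[Theorem~4]{ST}. Ergodicity cannot be dropped either. Let $X$ be uniform, and let one fair coin decide whether $Y_t=X_t$ for all $t$ or $Y_t$ is blank for all $t$. Then $H^{(i)}_\pi=1/2$ for all $g$, $\pi$ and $i$.
\end{remark}

Ergodicity enters only through the next lemma, which is proved in the Appendix. A \emph{row map} of width $D=\ell^j$ writes $v\in\cX^N$ as an array of width $D$ and returns one function of each row. Different rows may use different functions.

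\begin{lemma}\label{lem:conc}
Let $f_n$ be row maps of a fixed width. For almost every $(\pi_n)$, every stationary ergodic process satisfies
\begin{equation}\label{eq:fixed}
\E\big|\imath(f_n(X^{\pi_n})\mid Y)-H(f_n(X^\Pi)\mid Y,\Pi)\big|=o(N).
\end{equation}
Every such process also satisfies
\begin{equation}\label{eq:random}
\E\big|\imath(f_n(X^\Pi)\mid Y,\Pi)-H(f_n(X^\Pi)\mid Y,\Pi)\big|=o(N).
\end{equation}
\end{lemma}

The main step compares the descendants of a word $b$ with those of a single memoryless source. The source describes what the partly revealed rows of an array say about the untouched ones, in the spirit of the extrinsic channels of EXIT analysis \cite{MMU}. To make symbols nearly independent we reveal a few others, a device due to Montanari \cite{Mon} and to Raghavendra and Tan \cite{RT}.

\begin{lemma}\label{lem:compare}
Fix a kernel, a stationary ergodic process, a word $b$, an integer $m\ge1$, an index $\tau\in[\ell^m]$ and $\eta>0$. For all large $n$ there is a $\nu$ such that, for $c\in[\ell]^m$,
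\[
e_c(\nu)\le H_{bc}+\eta\quad\text{if }c\le\tau,\qquad
e_c(\nu)\ge H_{bc}-\eta\quad\text{if }c>\tau .
\]
\end{lemma}

\begin{proof}
Let $D=\ell^m$. Write $V^b$ as a $K\times D$ array $Z$, and apply $g_m$ to its rows to get an array $W$ with columns $W_c=V^{bc}$. A set of rows in a subscript denotes restriction to those rows. All entropies and all quantities $\imath$ in this proof are conditional on $\cP_b$.

Let $P$ be a large constant. Set aside disjoint sets $R_0,\dots,R_P$ of $a=\lfloor K/P^2\rfloor$ rows each, and let $A$ consist of the other rows. Let $h(u)$ be the entropy of an entry of $Z$ outside $A$, given $W_{\le\tau,A}$ and $u$ other entries outside $A$. By Observation~\ref{obs:exch}, it does not matter which entries are used. Thus $h$ is nonincreasing with values in $[0,1]$, and some $p\in\{0,\dots,P-1\}$ has
\[
h(paD)-h((p+1)aD)\le1/P.
\]
Put $B=R_0\cup\dots\cup R_{p-1}$, $R=R_p$ and $C=(W_{\le\tau,A},Z_B)$. Let $\mu$ be the conditional law of $Z_R$ given $(C,\cP_b)$, and let $\mu^\circ$ be the product of its $aD$ single-entry marginals. The chain rule gives
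\begin{equation}\label{eq:pin}
\E\,\KL(\mu\|\mu^\circ)=\sum_{u=0}^{aD-1}\big(h(paD)-h(paD+u)\big)\le aD/P.
\end{equation}

\emph{The source.} Use the notation of Observation~\ref{obs:exch}. Let $\cF$ be generated by $\cP$, by $C$, and by the values of $\sigma$ on the cells in the rows $A\cup B$. Given $\cF$, the rest of $\sigma$ is uniform and independent of $V$. Each entry of $V$ not yet placed has a posterior given $\cF$. Let $\nu_\cF$ be the empirical distribution of these posteriors. We claim that, for each $c$,
\begin{equation}\label{eq:source}
\E\Big|\frac1a\E\big[\imath(W_{\le c,R}\mid C)\,\big|\,\cF\big]-\sum_{c'\le c}e_{c'}(\nu_\cF)\Big|\le\omega(P)+o(1),
\end{equation}
where $\omega$ depends only on $q$ and $D$, and $\omega(P)\to0$ as $P\to\infty$.

Indeed, let $\mu_k$ and $\mu_k^\circ$ be the marginals on row $k\in R$. Then
\[
\KL(\mu\|\mu^\circ)=\KL\Big(\mu\,\Big\|\,\bigotimes_k\mu_k\Big)+\sum_k\KL(\mu_k\|\mu_k^\circ).
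\]
By data processing, the first term bounds the nonnegative difference $\sum_kH_{\mu_k}(W_{\le c,k})-H_\mu(W_{\le c,R})$. By \eqref{eq:pin}, Pinsker's inequality and the uniform continuity of entropy, replacing each $\mu_k$ by $\mu_k^\circ$ changes this sum by an amount whose mean, divided by $a$, tends to $0$ as $P\to\infty$. Finally, given $\cF$, the $D$ factors of $\mu_k^\circ$ are sampled without replacement from a list of at least $aD$ posteriors. This sample is within total variation $o(1)$ of a sample with replacement. For the latter, the mean of $H_{\mu^\circ_k}(W_{\le c,k})$ is $\sum_{c'\le c}e_{c'}(\nu_\cF)$. This proves \eqref{eq:source}.

Now $\imath(W_{\le c,R}\mid C)$ is a difference of two quantities $\imath(f_n(X^\Pi)\mid Y,\Pi)$, for row maps of width $\ell^{|b|+m}$. By \eqref{eq:random}, it is within $o(N)=o(a)$ of its mean in $\mathcal L^1$. Take differences in $c$ in \eqref{eq:source}, and sum over $c$. We find that some realization $\nu$ of $\nu_\cF$ satisfies
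\[
\sum_c|e_c(\nu)-\bar e_c|\le2D\omega(P)+o(1),
\qquad\text{where }\bar e_c=\frac1aH(W_{c,R}\mid W_{<c,R},C).
\]

\emph{The comparison.} When an entropy is expanded by the chain rule over exchangeable rows, the terms are nonincreasing. If $c\le\tau$, then $C$ contains $W_{\le c,A}$, so
\[
\bar e_c\le\frac{H(W_{c,R}\mid W_{c,A},W_{<c,A\cup R})}{a}
\le\frac{H(W_{c,A\cup R}\mid W_{<c,A\cup R})}{|A\cup R|}
\le H_{bc}+O(D/P).
\]
The last step holds because at most $K/P$ rows lie outside $A\cup R$. If $c>\tau$, then $C$ is a function of $(W_{<c},Z_B)$, so
\[
\bar e_c\ge\frac{H(W_{c,R}\mid W_{<c},Z_B)}{a}
\ge\frac{H(W_c\mid W_{<c},Z_B)}{K}\ge H_{bc}-D/P.
\]
Choosing $P$ large completes the proof.
\end{proof}

If all the $H_{bc}$ were close to one value in $(0,1)$, the source in Lemma~\ref{lem:compare} would have no high entropy up to $\tau$ and no low entropy after $\tau$. A polarizing kernel rules this out.

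\begin{lemma}\label{lem:step}
Let $g$ be polarizing and $\delta>0$. There are $m$ and $\tau\in[\ell^m]$ such that no $\nu$ satisfies both $e_c(\nu)\le1-\delta$ for all $c\le\tau$ and $e_c(\nu)\ge\delta$ for all $c>\tau$, where $c\in[\ell]^m$.
\end{lemma}

\begin{proof}
The measures $\nu$ form a compact space in the weak topology. Each $e_c$ is continuous on it, being the integral of a continuous function against a power of $\nu$. Let $u_m(\nu)$ be the average of $e_c(\nu)(1-e_c(\nu))$ over $c\in[\ell]^m$. It is nonincreasing in $m$ by concavity, and it tends to $0$ because $g$ is polarizing. By Dini's theorem the convergence is uniform in $\nu$.

Fix $r$ with $1-\ell^{-r}>\log(q-1)$, and take $\tau=\ell^{m-r}$. Suppose that for every $m>r$ some $\nu_m$ satisfies both conditions. Then $e_c\le e_c(1-e_c)/\delta$ for $c\le\tau$, and $1-e_c\le e_c(1-e_c)/\delta$ for $c>\tau$. Average these bounds over the descendants of each word of length $r$. A limit point $\nu$ of $(\nu_m)$ then has $e_c(\nu)=0$ for the first word $c\in[\ell]^r$, and $e_c(\nu)=1$ for all the others.

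This source has $H(X_1\mid Y_1)=1-\ell^{-r}>\log(q-1)$, so its posterior has full support with positive probability. With positive probability this happens for all $\ell^r$ symbols. On that event the first output of the bijection $g_r$ can take every value. Its conditional entropy is therefore positive, a contradiction.
\end{proof}

\section{Convergence}

As in \cite{Ari,KS}, we follow a random path down the tree. Let $B_1,B_2,\dots$ be independent and uniform on $[\ell]$, and put $M_j=H_{B_1\cdots B_j}$ for $0\le j\le n$.

\begin{observation}
For each $n$, the sequence $(M_j)$ is a martingale in $[0,1]$ with mean $H(X\mid Y)/N$. In particular, $\E[M_j(1-M_j)]$ is nonincreasing in $j$.
\end{observation}

The martingale changes with $n$, so we use the orthogonality of its increments in place of a convergence theorem.

\begin{lemma}\label{lem:converge}
For a polarizing kernel and a stationary ergodic process,
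\[
\lim_{j\to\infty}\limsup_{n\to\infty}\E[M_j(1-M_j)]=0.
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$, and take $m$ and $\tau$ from Lemma~\ref{lem:step} applied with $\delta/2$. Fix a word $b$ and let $n$ be large. If $H_b\in[\delta,1-\delta]$, then $|H_{bc}-H_b|>\delta/4$ for some $c\in[\ell]^m$. Otherwise Lemma~\ref{lem:compare} with $\eta=\delta/4$ would give a source that Lemma~\ref{lem:step} excludes. Hence, for fixed $k$ and large $n$,
\[
1\ge\sum_{i=0}^{k-1}\E(M_{(i+1)m}-M_{im})^2
\ge\frac{\delta^2}{16\ell^m}\sum_{i=0}^{k-1}\Pr\big[M_{im}\in[\delta,1-\delta]\big].
\]
One of these probabilities is at most $16\ell^m/(k\delta^2)$. By monotonicity, $\E[M_j(1-M_j)]\le\delta+16\ell^m/(k\delta^2)$ for $j\ge km$. Let $k\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each alphabet size, kernel and word $b$, the maps $v\mapsto(v^{b'})_{b'\le b}$ are row maps of a fixed width, by Observation~\ref{obs:rows}. There are countably many such sequences of maps. So almost every $(\pi_n)$ satisfies \eqref{eq:fixed} for all of them and all stationary ergodic processes. Fix such orders, a polarizing kernel and such a process.

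By the chain rule and \eqref{eq:fixed}, the average of $H^{(i)}_{\pi_n}$ over the indices $i$ with prefix $b$ is $H_b+o(1)$. Concavity gives, for every fixed $j$,
\[
\frac1N\sum_iH^{(i)}_{\pi_n}\big(1-H^{(i)}_{\pi_n}\big)\le\E[M_j(1-M_j)]+o(1).
\]
By Lemma~\ref{lem:converge}, the left side tends to $0$.
\end{proof}

We turn to the block error probability. The \emph{successive cancellation decoder} for a set $A\subseteq[N]$ is given the order, $Y$ and $(U_i)_{i\notin A}$. It sets each $U_i$, $i\in A$, in turn to its most likely value given $Y$ and the preceding symbols.

The \emph{partial distance} $d_i\ge1$ of a kernel is the least Hamming distance between $x$ and $x'$ such that $g(x)$ and $g(x')$ first differ in coordinate $i$ (cf.\ \cite{KSU}). Every polarizing matrix has some $d_i\ge2$. Otherwise, by downward induction on $i$, its rows $i,\dots,\ell$ span a coordinate subspace for every $i$. The matrix is then upper triangular up to a column permutation, and it leaves the entropy of a memoryless source unchanged.

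\begin{theorem}\label{thm:coding}
Let $g$ be a polarizing kernel with $\max_id_i\ge2$, for example a polarizing matrix over a finite field. For every stationary ergodic process there are sets $A_n\subseteq[N]$ with $|A_n|/N\to1-\bar H$ for which successive cancellation recovers $X$ with probability tending to $1$. The probability is over the process and the uniformly random order $\Pi$.
\end{theorem}

We first show that a rough estimate of a vector can be made exact. The recursion in the proof is the one familiar from \cite{AT,KSU}.

\begin{lemma}\label{lem:sparse}
Suppose $\max_id_i\ge2$, and let $\delta>0$. There is a $\theta\in(0,1/2)$ such that for every large $K=\ell^m$ some set $A'\subseteq[K]$ of size at least $(1-\delta)K$ has the following property. Let $V,\hat V\in\cX^K$ be random, and let the law of $E=\{k:V_k\ne\hat V_k\}$ be invariant under permutations. Then the symbols $g_m(V)_i$, $i\in A'$, can be guessed, each from $\hat V$ and the preceding symbols of $g_m(V)$, so that
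\[
\Pr\big[\,|E|\le\theta^2K\text{ and some guess is wrong}\,\big]\le1/K.
\]
\end{lemma}

\begin{proof}
For $c\in[\ell]^j$, consider row $k$ of the array of width $\ell^j$. Call a filling of this row admissible if its image under $g_j$ agrees with the true image before coordinate $c$. The cost of a symbol $x$ is the least number of disagreements with $\hat V$ among admissible fillings whose image has $x$ at $c$. Let $\Delta(c,k)$ be the least cost of a wrong symbol minus the cost of the true one, and put $\zeta(c,k)=\theta^{\Delta(c,k)}$. At depth $m$ we guess a symbol of least cost. An error then implies $\zeta\ge1$.

At depth $0$, $\zeta$ equals $1/\theta$ on $E$ and $\theta$ elsewhere. A row $k$ at depth $j+1$ is the disjoint union of $\ell$ rows $k_1,\dots,k_\ell$ at depth $j$. A wrong symbol at $ci$ requires wrong symbols at $c$ in at least $d_i$ of them. The true symbol at $ci$ costs at most the sum of the costs of the true symbols at $c$. Therefore
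\[
\zeta(ci,k)\le\sum_{T\subseteq[\ell],\,|T|\ge d_i}\ \prod_{t\in T}\zeta(c,k_t).
\]
Iterating bounds each $\zeta(c,k)$ by a fixed multilinear polynomial, with nonnegative coefficients, in the values at depth $0$.

Condition on a value of $|E|$ that is at most $\theta^2K$. The values at depth $0$ are then a uniformly permuted list with mean at most $2\theta$. By Maclaurin's inequality, a monomial of degree $s$ has expectation at most $(2\theta)^s$. So $\zeta(c,k)$ has conditional expectation at most $z_c$, where
\[
z_\emptyset=2\theta,\qquad z_{ci}=\sum_{|T|\ge d_i}z_c^{|T|}.
\]
Choose $\alpha\in(0,1)$ with $\sum_i\ln(d_i-\alpha)>0$. If $z_c\le2^{-\ell/\alpha}$, then $z_{ci}\le z_c^{d_i-\alpha}$. Along a random path, $\ln\ln(1/z)$ thus dominates a random walk with positive drift until that walk falls below a fixed level. For small $\theta$ the walk starts so high that it does this with probability at most $\delta/2$. By the law of large numbers, for large $m$ we have $z_c\le K^{-2}$ for at least a fraction $1-\delta$ of the words $c\in[\ell]^m$. Take these words as $A'$, and apply Markov's inequality and the union bound.
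\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
Fix $\delta>0$, and take $\theta$ from Lemma~\ref{lem:sparse}. Choose $D=\ell^r\ge2^{q^2}/\delta$, put $\gamma=\theta^2/(q^2D)$, and choose $\epsilon>0$ with $q^{2\epsilon D}(1-\gamma^D)<1$. Note that
\[
\Pr[M_j>\epsilon]\le\E M_j+\E[M_j(1-M_j)]/\epsilon .
\]
By Lemma~\ref{lem:converge} we can therefore fix $j$ so that, for large $n$, at least a fraction $1-\bar H-\delta$ of the words $b\in[\ell]^j$ have $H_b\le\epsilon$.

For $S\subseteq\cX^2$, consider all $x,x'\in\cX^D$ with $(x_t,x'_t)\in S$ for every $t$. Let $c(S)$ be the first coordinate in which $g_r(x)$ and $g_r(x')$ differ for some such pair, or $\infty$ if there is none. Call $c\in[D]$ \emph{regular} if it is not of the form $c(S)$. All but at most $\delta D$ coordinates are regular.

Let $H_b\le\epsilon$ and let $c$ be regular. Write $V^b=V\circ\sigma$ as in Observation~\ref{obs:exch}, and let $DK$ be its length. The list
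\[
\mathcal L=\{v:\Pr[V=v\mid\cP]\ge q^{-2\epsilon DK}\}
\]
has at most $q^{2\epsilon DK}$ members. By \eqref{eq:random}, it contains $V$ with probability $1-o(1)$. Call $v\in\mathcal L$ \emph{consistent} if $(v\circ\sigma)^{c'}=V^{bc'}$ for all $c'<c$. Pick a consistent $v$ uniformly at random, and estimate $V^{bc}$ by $\hat V=(v\circ\sigma)^c$. If there is none, pick $\hat V$ uniformly. Since the permuted list is determined by $\cP_b$, this estimate uses only $\Pi$, $Y$ and the symbols of $U$ before the prefix $bc$. Permuting the rows of the $K\times D$ array does not affect consistency, so the error set of $\hat V$ has a permutation-invariant law.

To bound the number of errors, fix $\cP$, $V$ and $v\in\mathcal L$. Let $S$ be the set of pairs that occur at least $\gamma DK$ times among the $(V_t,v_t)$. There are two cases.

If $c(S)<c$, then some row pattern in $S^D$ makes $v$ inconsistent. If the pairs were drawn independently from their empirical distribution, each row would show this pattern with probability at least $\gamma^D$. A uniform rearrangement is such a draw conditioned on its type, an event of probability at least $(DK+1)^{-q^2}$. So $v$ is consistent with probability at most $(DK+1)^{q^2}(1-\gamma^D)^K$. The sum of these bounds over $\mathcal L$ is $o(1)$.

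If $c(S)>c$, then $v$ gives the correct symbol at $c$ in every row whose pairs all lie in $S$. There are at most $q^2\gamma DK=\theta^2K$ other rows.

Thus $\hat V$ has at most $\theta^2K$ errors with probability $1-o(1)$. Apply Lemma~\ref{lem:sparse} to each of the boundedly many pairs $(b,c)$. We obtain a set of at least $(1-\bar H-3\delta)N$ indices, and a randomized rule that guesses each of these $U_i$ from $(\Pi,Y,U_1^{i-1})$, whose probability of making any error is $p_n=o(1)$.

Compare this rule with the one that guesses the most likely value, both being supplied with the true past. At the first index where they differ, the randomized rule errs with conditional probability at least $1/2$. They therefore differ with probability at most $2p_n$, and successive cancellation fails with probability at most $3p_n$. Finally, let $\delta$ tend to $0$ slowly with $n$, and discard surplus indices.
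\end{proof}

\section{Discussion}

Theorem~\ref{thm:coding} compresses every stationary ergodic source to $\bar H+o(1)$ symbols per letter, which is optimal by Fano's inequality. It also gives channel codes. Suppose that an i.i.d.\ uniform input and the channel output are jointly stationary and ergodic. Fixing good values of the order and of the frozen symbols yields codes whose rate tends to the information rate $1-\bar H$ and whose average error probability vanishes.

Encoding takes $O(N\log N)$ operations. The decoder needs posteriors under the true law, and we know no efficient way to compute them in general. We also leave open the construction of explicit orders for Theorem~\ref{thm:main}, and whether one fixed sequence of orders can serve all processes in Theorem~\ref{thm:coding}.

\section*{Appendix}

Here we prove Lemma~\ref{lem:conc}, using two standard inequalities.

\begin{theorem}[\cite{Mau,McD}]\label{thm:bd}
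\leavevmode
\begin{itemize}
\item[i.] If a function $\psi$ of a uniform permutation of $J$ points changes by at most $C$ under a transposition, then $\Pr[|\psi-\E\psi|\ge u]\le2e^{-u^2/(2JC^2)}$.
\item[ii.] If a function $\psi$ of $J$ independent variables changes by at most $1$ when one variable is changed, then $\Pr[|\psi-\E\psi|\ge u]\le2e^{-2u^2/J}$.
\end{itemize}
\end{theorem}

No fixed permutation makes every word look randomly arranged. The next lemma shows that a typical one does so for most shifts of every word. By stationarity, this will be enough. For $w\in\Sigma^{\mathbb Z_J}$ let $(S^sw)_t=w_{t+s}$, and let $\bar F(w)$ be the average of a function $F$ over all rearrangements of $w$.

\begin{lemma}\label{lem:shifts}
Let $\Sigma$ be finite and $\epsilon\in(0,1)$. There are $K$ and $\beta>0$ such that the following holds for every large multiple $J$ of $K$. Let $F:\Sigma^{\mathbb Z_J}\to\mathbb R$ change by at most $1$ when one letter is changed. Then, with probability at least $1-e^{-\beta J}$, a uniform permutation $\rho$ of $\mathbb Z_J$ satisfies
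\[
\frac1K\sum_{s=0}^{K-1}\big|F((S^sw)\circ\rho)-\bar F(w)\big|\le2\epsilon J\qquad\text{for all }w.
\]
\end{lemma}

\begin{proof}
Entropies in this proof are in nats. The \emph{total correlation} of several variables is the sum of their entropies minus their joint entropy. Choose integers $k$, $r$, $K$ in turn so that
\[
k\epsilon^2/2\ge2+\ln|\Sigma|,\qquad
2^kk^2\ln|\Sigma|/r\le\epsilon^k,\qquad
r\ln|\Sigma|/K\le\epsilon^2/256 .
\]

\emph{A short description of each word.} Fix $w$. Let $t=Kt'+u$ be uniform on $\{0,\dots,J-1\}$, with $0\le u<K$. Then $t'$ and $u$ are independent. Put $\xi_a=w_{Kt'+a}$ for $0\le a<2K$. Let $a_1,a_2,\dots$ be independent uniform indices in this range, and let
\[
h(p)=H(\xi_{a_{p+1}}\mid\xi_{a_1},\dots,\xi_{a_p},a_1,\dots,a_{p+1}).
\]
This is nonincreasing and at most $\ln|\Sigma|$. Averaged over the indices, the total correlation of $\xi_{a_{p+1}},\dots,\xi_{a_{p+k}}$ given $\xi_{a_1},\dots,\xi_{a_p}$ is at most $k(h(p)-h(p+k))$. For some $p<r$ this is at most $k^2\ln|\Sigma|/r$. Fix such a $p$, and fix $a_1,\dots,a_p$ for which the bound still holds. Define the label $\lambda(t)=(u,\xi_{a_1},\dots,\xi_{a_p})$.

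For $s_1,\dots,s_k\in\{0,\dots,K-1\}$, let $I(s_1,\dots,s_k)$ be the total correlation of $w_{t+s_1},\dots,w_{t+s_k}$ given $\lambda(t)$. We have $w_{t+s}=\xi_{u+s}$, and for each $u$ the tuples $(u+s_i)_i$ fill a fraction $2^{-k}$ of all index tuples. So the average of $I$ is at most $\epsilon^k$. Consequently,
\begin{equation}\label{eq:tuple}
\text{any set of at least $\epsilon K$ shifts contains $s_1,\dots,s_k$ with $I(s_1,\dots,s_k)\le1$},
\end{equation}
where repetitions are allowed.

Let $p_s(\cdot\mid\lambda)$ be the conditional law of $w_{t+s}$ given $\lambda(t)$. Call the function $\lambda$, together with $p_0,\dots,p_{K-1}$, the \emph{sketch} of $w$. As $w$ varies, there are at most $J^{O(1)}|\Sigma|^{rJ/K}$ sketches.

\emph{A union bound over sketches.} Let $P_{s,\rho}$ be the product law on $\Sigma^{\mathbb Z_J}$ whose $i$th factor is $p_s(\cdot\mid\lambda(\rho(i)))$. Let $m_s(\rho)$ be the mean of $F$ under it. This depends on $w$ only through its sketch, and it changes by at most $2$ under a transposition. By Theorem~\ref{thm:bd}, it deviates from $\E m_s$ by more than $\epsilon J/4$ with probability at most $2e^{-\epsilon^2J/128}$.

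Moreover, $\E m_s=\E\bar F(w')$, where $w'$ has independent letters with laws $p_s(\cdot\mid\lambda(t))$. The expected letter counts of $w'$ are the letter counts of $w$. Since $\bar F$ is symmetric and changes by at most $1$ per letter, $|\E m_s-\bar F(w)|=O(\sqrt J)$. By the choice of $K$, except with exponentially small probability,
\begin{equation}\label{eq:sketch}
|m_s(\rho)-\bar F(w)|\le\epsilon J/2\qquad\text{for all $w$ and $s$}.
\end{equation}

\emph{A union bound over words.} Fix $w$ and shifts with $I(s_1,\dots,s_k)\le1$. Given $\lambda\circ\rho$, the tuple of words $((S^{s_i}w)\circ\rho)_{i\le k}$ is uniform on a conditional type class. This class has at least
\[
J^{-O(1)}\exp\big(JH(w_{t+s_1},\dots,w_{t+s_k}\mid\lambda(t))\big)
\]
members. Under $\bigotimes_iP_{s_i,\rho}$, each member has probability $\exp(-J\sum_iH(w_{t+s_i}\mid\lambda(t)))$. The conditional law of the tuple is therefore at most $J^{O(1)}e^J$ times this product law. By Theorem~\ref{thm:bd},
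\[
\Pr\big[\,|F((S^{s_i}w)\circ\rho)-m_{s_i}(\rho)|>\epsilon J/2\text{ for all }i\le k\,\big]
\le J^{O(1)}e^{J-k\epsilon^2J/2}.
\]
The sum of these bounds over all words and tuples is at most $J^{O(1)}e^{-J}$.

Suppose that none of these events occurs and that \eqref{eq:sketch} holds. By \eqref{eq:tuple}, each $w$ has fewer than $\epsilon K$ shifts with $|F((S^sw)\circ\rho)-\bar F(w)|>\epsilon J$. This difference never exceeds $J$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $D$ be the width of $f=f_n$. We first define the good sequences of orders without reference to any process.

\emph{The good orders.} Fix a rational $\epsilon\in(0,1)$, an integer $L$, and a finite set $\mathcal Q$ of strictly positive rational distributions on $\cX^L$. Let $q^{-\kappa}$ be the smallest probability that occurs in $\mathcal Q$. Put $\Sigma=\cX^L\times\mathcal Q$ and $C=2LD(1+\kappa)$. Take $K$ from Lemma~\ref{lem:shifts} applied to $\Sigma$ and $\epsilon/C$.

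Let $J'$ be the largest multiple of $K$ with $L(LJ'+1)\le N$, and let $J=LJ'$. Place $J$ disjoint blocks of length $L$ in $[N]$, starting at the times
\[
t_{rJ'+u}=1+r(LJ'+1)+Lu,\qquad 0\le r<L,\quad0\le u<J'.
\]
The blocks form $L$ runs, one for each residue modulo $L$, and they leave $O(1)$ positions uncovered.

A word $w\in\Sigma^{\mathbb Z_J}$ specifies a string and a distribution on each block. Let $x_w\in\cX^N$ consist of these strings, with a fixed symbol at the uncovered positions. Let $Q_w$ be the product of these distributions, taken uniform at the uncovered positions. Define
\[
F_\pi(w)=-\log Q_w\{x:f(x^\pi)=f(x_w^\pi)\},\qquad\varphi(w)=\E F_\Pi(w).
\]

The set in braces is defined by one satisfiable constraint per row. Changing one coordinate of $x$ changes $\log Q_w(x)$ by at most $\kappa$. Dropping the constraint of one row therefore multiplies the measure of the set by a factor between $1$ and $q^{D(1+\kappa)}$. A letter of $w$ affects at most $L$ constraints and one factor of $Q_w$, and a transposition of $\pi$ affects at most two constraints. So either change alters $F_\pi(w)$ by at most $C$.

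If $\tilde\rho$ is the permutation of $[N]$ that moves the blocks according to $\rho$, then $F_{\tilde\rho\circ\pi}(w)=F_\pi(w\circ\rho)$. In particular, $\varphi$ is symmetric. Write $\Pi=\tilde\rho\circ\pi$ with $\rho$ and $\pi$ independent and uniform, and apply Lemma~\ref{lem:shifts} to $F_\pi/C$. Next, $\bar F_\Pi(w)=\bar F_\pi(w)$ has mean $\varphi(w)$ and depends on $w$ only through its type. By Theorem~\ref{thm:bd} and a union bound over types, it is within $\epsilon N$ of $\varphi(w)$ for all $w$, except with exponentially small probability. The Borel--Cantelli lemma now shows that almost every $(\pi_n)$ satisfies, for large $n$,
\begin{equation}\label{eq:good}
\frac1K\sum_{s=0}^{K-1}|F_{\pi_n}(S^sw)-\varphi(w)|\le3\epsilon N\qquad\text{for all }w.
\end{equation}
Call $(\pi_n)$ \emph{good} if this holds for each of the countably many triples $(\epsilon,L,\mathcal Q)$.

\emph{Approximating a process.} Fix a good sequence, a stationary ergodic process and a rational $\epsilon\in(0,1)$. Choose $L$ with $H(X_1^L\mid Y_1^L)\le L(\bar H+\epsilon)$. Mix the posterior of $X_1^L$ with a small multiple of the uniform distribution, and round it. This gives a set $\mathcal Q$ as above and a measurable map $y\mapsto Q_y\in\mathcal Q$ with
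\[
\E[-\log Q_{Y_1^L}(X_1^L)]\le L(\bar H+2\epsilon).
\]
Put $\Lambda_t=(X_t^{t+L-1},Q_{Y_t^{t+L-1}})$, and let $w=(\Lambda_{t_i})_{0\le i<J}$, now a random word.

The distribution $Q_w$ depends only on $Y$, and $\E\,\KL(P_{X|Y}\|Q_w)\le2\epsilon N+O(1)$ because $H(X\mid Y)\ge N\bar H$. By data processing, the same bound holds for the laws of $f(X^{\pi_n})$ induced by these two distributions. For any $P$ and $Q$ we have $\E_P|\log(P/Q)|\le\KL(P\|Q)+2\log e$. Also, $X$ and $x_w$ differ in $O(1)$ positions. Hence
\begin{equation}\label{eq:a}
\E\big|\imath(f(X^{\pi_n})\mid Y)-F_{\pi_n}(w)\big|\le2\epsilon N+O(1).
\end{equation}

For $0\le s<K$, the word $(\Lambda_{t_i+Ls})_i$ has the same law as $w$, by stationarity. It differs from $S^sw$ in at most $LK$ letters. Averaging over $s$ and using \eqref{eq:good}, we get
\begin{equation}\label{eq:b}
\E|F_{\pi_n}(w)-\varphi(w)|\le3\epsilon N+O(1).
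\end{equation}

Let $T$ be the time shift, and fix a letter of $\Sigma$. By the mean ergodic theorem for $T^L$, the frequency of this letter in run $r$ converges in $\mathcal L^1$ to $\psi\circ T^r$, for a $T^L$-invariant function $\psi$. The average of these $L$ limits is $T$-invariant, so it is constant by ergodicity. Thus the type of $w$ converges in $\mathcal L^1$ to a constant. Since $\varphi$ is symmetric and changes by at most $C$ per letter,
\begin{equation}\label{eq:c}
\E|\varphi(w)-\gamma_n|=o(N),\qquad\text{where }\gamma_n=\E\varphi(w).
\end{equation}

Combining \eqref{eq:a}--\eqref{eq:c}, every good sequence satisfies
\[
\limsup_n\frac1N\E\big|\imath(f(X^{\pi_n})\mid Y)-\gamma_n\big|\le5\epsilon .
\]
The numbers $\gamma_n$ do not depend on the orders, and the quantities under the $\limsup$ are uniformly bounded. Averaging over the orders with Fatou's lemma therefore gives $\limsup_n|H(f(X^\Pi)\mid Y,\Pi)-\gamma_n|/N\le5\epsilon$. As $\epsilon$ was arbitrary, \eqref{eq:fixed} follows. Bounded convergence then yields \eqref{eq:random}.
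\end{proof}

\end{document}
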